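# Stochastic Approximation for Consensus on Strongly Connected Digraphs: An Elementary Proof of Mean Square and Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the theorems of Huang and Manton on consensus with noisy measurements over a fixed strongly connected digraph, with step sizes of order $t^{-\gamma}$, $1/2<\gamma\le1$. One argument gives mean square consensus for independent centered noises of bounded variance and square integrable initial states, and almost sure consensus for i.i.d. centered noises with a finite moment of order $\tau\in(1,2]$, $\gamma\tau\ge1$. It uses an explicit seminorm and needs no eigenvalues, invariant distribution, Lyapunov equation or matrix products. The almost sure conclusion can fail when $\gamma\tau<1$.**

## I. INTRODUCTION

When agents average noisy measurements of each other's states, fixed weights generally leave persistent fluctuations. Huang and Manton [10] showed that a decreasing step size removes them on any strongly connected digraph: the states approach a common random limit in mean square [10, Theorem 7] and almost surely [10, Theorem 14]. The second result allows infinite variance. Their first proof rests on a degenerate algebraic Lyapunov equation, and their second on a block diagonalization and Teicher's theorem on double arrays.

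Later work treated digraphs with a spanning tree [11], link failures [12] and general noisy channels [18]. Huang [9] replaced quadratic Lyapunov functions by ergodicity results for backward products of stochastic matrices, which also cover switching graphs. Fang, Chen and Wen [8] obtained a simpler proof of almost sure consensus by reducing it to the convergence analysis of stochastic approximation. General linear recursions are treated in [2] through the Jordan form and a Lyapunov equation, and heavy-tailed noise is treated in [15] through almost supermartingales. The oscillation estimates in [17] give almost sure and $L^p$ consensus together, but for absolutely summable perturbations and exponentially contracting products. Neither is available here.

The shortest route to the theorems of [10] that we can assemble from existing methods has four parts:

1. Locate the spectrum of the weight matrix.
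2. Split off the consensus coordinate using the invariant distribution.
3. Construct a Lyapunov matrix or a product estimate for the stable block.
4. Prove pathwise and mean square convergence for the stable recursion (see [3], [13]).

A variance weighted by the invariant distribution can replace parts 1 and 3. It requires in turn the existence and positivity of that distribution, and a Poincaré inequality.

In this paper, parts 1–3 are replaced by two inequalities for a seminorm written directly in terms of graph distances (Lemma 3). The first comes from one convex combination and forces the agents to agree. The second comes from a sign observation and shows that agreement already implies convergence. Part 4 becomes a scalar recursion which serves both modes of convergence (Theorem 4). The only probabilistic limit theorem needed to recover the results of [10] is Kolmogorov's criterion for series of independent random variables.

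Several ingredients are borrowed. Absorbing the noise into an auxiliary iterate is a standard device in stochastic approximation; see [3], [13] for pathwise methods and [1] for a recent use. The range of the states is a classical Lyapunov function for consensus [14], and contracting seminorms are studied in [6]. Lemma 3(i) adapts the coupling technique of replacing a distance by a concave function of it [4], [7], expressed as contraction of a Lipschitz seminorm [16]. The facts on random series are classical [5]. Our contribution is the proof obtained by combining this seminorm with Lemma 3(ii).

One hypothesis needs comment. Theorem 14 of [10] is deduced from Theorem 13 there, which assumes $\gamma\tau>1$, but its statement does not repeat that condition. We prove it under that condition and also for $\gamma\tau=1$. Section V shows that it is false if no relation between $\gamma$ and $\tau$ is imposed.

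## II. THE PROBLEM FORMULATION

We use the model of [10]. Let $G=(\mathcal N,\mathcal E)$ be a digraph without loops on $\mathcal N=\{1,\dots,n\}$, $n\ge2$. The neighbors of agent $i$ form the set $\mathcal N_i=\{k:(k,i)\in\mathcal E\}$. For a vector $v$ we write $|v|=\max_i|v^i|$, and $1_n$ is the vector of ones.

### A. The Measurement Model

At time $t\ge0$, agent $i$ holds a state $x_t^i\in\mathbb R$ and observes
$$y_t^{ik}=x_t^k+w_t^{ik},\qquad k\in\mathcal N_i.$$
Let $\mathbf w_t$ be the vector of all noises $w_t^{ik}$ at time $t$, in a fixed order. There is one assumption on the graph, and there are two alternative assumptions on the noise.

**(A1)** $G$ is strongly connected. □

**(A2)** The $w_t^{ik}$ are independent of one another and of the initial states. They have zero mean and uniformly bounded variances, and the initial states are square integrable. □

**(A2′)** The initial states are finite almost surely (a.s.). The vectors $\mathbf w_t$ are i.i.d. with zero mean, and $E|\mathbf w_0|^\tau<\infty$ for some $\tau\in(1,2]$. □

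### B. The Stochastic Approximation Algorithm

Fix weights $b_{ik}>0$ for $k\in\mathcal N_i$, and put
$$b_{ii}=\sum_{k\in\mathcal N_i}b_{ik},\qquad b^*=\max_i b_{ii},\qquad b_*=\min_{i,\;k\in\mathcal N_i}b_{ik}.$$
Given deterministic step sizes $a_t\ge0$, the update is
$$x_{t+1}^i=(1-a_tb_{ii})x_t^i+a_t\sum_{k\in\mathcal N_i}b_{ik}y_t^{ik}.$$
In vector form,
$$x_{t+1}=x_t+a_tBx_t+a_t\tilde w_t, \tag{1}$$
where
$$(Bv)^i=\sum_{k\in\mathcal N_i}b_{ik}(v^k-v^i),\qquad \tilde w_t^i=\sum_{k\in\mathcal N_i}b_{ik}w_t^{ik}. \tag{2}$$
In particular, $|Bv|\le2b^*|v|$.

**(A3)** $a_t\in[0,1/b^*]$ for all $t$, and $\alpha t^{-\gamma}\le a_t\le\beta t^{-\gamma}$ for $t\ge T_0$, where $T_0\ge1$, $0<\alpha\le\beta<\infty$ and $\gamma\in(1/2,1]$. □

A consequence of (A3) is
$$\sum_t a_t=\infty,\qquad \sum_t a_t^2<\infty. \tag{3}$$

### C. Consensus Notions

*Definition 1:* *Mean square consensus* holds if every $x_t$ is square integrable and $E|x_t-x^*1_n|^2\to0$ for some random variable $x^*$. □

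*Definition 2:* *Strong consensus* holds if $x_t\to x^*1_n$ a.s. for some real random variable $x^*$. □

## III. MEAN SQUARE CONVERGENCE

Assume (A1). Let $d_{ij}$ be the number of edges in a shortest path from $j$ to $i$, so that $d_{ii}=0$ and $1\le d_{ij}<n$ for $i\ne j$. Set
$$\theta=\frac{b_*}{3b^*},\qquad c=b^*\theta^n,\qquad V(v)=\max_{i\ne j}\frac{|v^i-v^j|}{1-\theta^{d_{ij}}}.$$
The function $V$ is a seminorm on $\mathbb R^n$. Since $0<\theta\le1/3$,
$$\max_{i,j}|v^i-v^j|\le V(v)\le3|v|. \tag{4}$$

*Lemma 3:* Under (A1), for every $v\in\mathbb R^n$:

(i) $V(v+aBv)\le(1-ca)V(v)$ whenever $0\le a\le1/(2b^*)$;

(ii) $|Bv|\le V(Bv)$.

*Proof:* (i) Let $u=v+aBv$, fix $i\ne j$, and write $d=d_{ij}$. By (2),
$$u^i-u^j=(1-ab_{ii}-ab_{jj})(v^i-v^j)+a\sum_{k\in\mathcal N_i}b_{ik}(v^k-v^j)+a\sum_{l\in\mathcal N_j}b_{jl}(v^i-v^l).$$
This is a convex combination of differences $v^p-v^q$. Each satisfies $|v^p-v^q|\le(1-\theta^{d_{pq}})V(v)$, also when $p=q$. Hence $|u^i-u^j|\le(1-m)V(v)$, where $m$ is the same convex combination of the positive numbers $\theta^{d_{pq}}$.

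The node $k$ preceding $i$ on a shortest path from $j$ belongs to $\mathcal N_i$ and has $d_{kj}=d-1$. Keeping only its term and the first term,
$$m\ge(1-2ab^*)\theta^d+ab_*\theta^{d-1}=\theta^d+ab^*\theta^d\ge\theta^d+ca.$$
Thus $1-m\le(1-ca)(1-\theta^d)$, which proves (i).

(ii) By (2), $(Bv)^i\le0$ where $v^i$ is largest, and $(Bv)^i\ge0$ where $v^i$ is smallest. So $0$ lies between the smallest and largest entries of $Bv$, and (4) gives (ii). □

The next theorem transfers convergence from the noise series to the states. It assumes no independence.

*Theorem 4:* Assume (A1), $a_t\to0$ and $\sum_ta_t=\infty$.

(i) At each sample point $\omega$ where $x_0$ is finite and $\sum_ta_t\tilde w_t$ converges, $x_t$ converges to a multiple of $1_n$.

(ii) If $x_0$ and all $\tilde w_t$ are square integrable and $\sum_ta_t\tilde w_t$ converges in mean square, then mean square consensus holds.

*Proof:* For a random scalar or vector $\xi$, let $\|\xi\|$ mean $|\xi(\omega)|$ in case (i) and $(E|\xi|^2)^{1/2}$ in case (ii). By (1) and induction, $\|x_t\|<\infty$. Put
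$$r_t=\sum_{s\ge t}a_s\tilde w_s,\qquad z_t=x_t+r_t,\qquad p_t=\|V(z_t)\|<\infty.$$
Then $\|r_t\|\to0$, and (1) becomes
$$z_{t+1}=z_t+a_tBx_t=(z_t+a_tBz_t)-a_tBr_t. \tag{5}$$

*Step 1: agreement.* For large $t$, Lemma 3(i), (4) and the triangle inequality give
$$p_{t+1}\le(1-ca_t)p_t+6b^*a_t\|r_t\|.$$
Fix $\varepsilon>0$. Eventually $ca_t<1$ and $6b^*\|r_t\|\le c\varepsilon$, so that
$$p_{t+1}-\varepsilon\le(1-ca_t)(p_t-\varepsilon).$$
Iterating and using $\sum_ta_t=\infty$, we get $\limsup_tp_t\le\varepsilon$. Hence $p_t\to0$.

*Step 2: convergence.* For $t>s$, (5) gives $z_t-z_s=B\sum_{l=s}^{t-1}a_lx_l$. By Lemma 3(ii),
$$\|z_t-z_s\|\le\|V(z_t-z_s)\|\le p_t+p_s.$$
So $z_t$ is a Cauchy sequence, in $\mathbb R^n$ or in $L^2$ respectively. Its limit has equal entries, since $\|z_t^i-z_t^j\|\le p_t\to0$. Finally, $x_t=z_t-r_t$ has the same limit. □

*Theorem 5:* Under (A1), (A2) and (3), and in particular under (A1)–(A3), algorithm (1) reaches mean square consensus.

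*Proof:* For each $i$, the variables $a_t\tilde w_t^i$, $t\ge0$, are orthogonal, and their variances are summable. Their series therefore converges in mean square, and Theorem 4(ii) applies. □

This is Theorem 7 of [10], including the extension to step sizes satisfying (3) that is remarked after it.

## IV. ALMOST SURE CONVERGENCE

By Theorem 4(i), it remains to check that the noise series converges a.s. We use Kolmogorov's criterion [5]: *a series of independent real random variables with zero means and summable variances converges a.s.* For completeness we prove its standard extension by truncation. Let $\psi(u)=\min\{u^2,|u|\}$.

*Lemma 6:* If the real random variables $\xi_t$ are independent with zero mean and $\sum_tE\psi(\xi_t)<\infty$, then $\sum_t\xi_t$ converges a.s.

*Proof:* Let $\eta_t=\xi_t\mathbf 1_{\{|\xi_t|\le1\}}$ and $\zeta_t=\xi_t-\eta_t$. Then
$$\psi(\xi_t)=\eta_t^2+|\zeta_t|,\qquad \xi_t=(\eta_t-E\eta_t)+(\zeta_t-E\zeta_t).$$
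The series $\sum_t(\eta_t-E\eta_t)$ converges a.s. by Kolmogorov's criterion. The series $\sum_t(\zeta_t-E\zeta_t)$ converges absolutely a.s., because $\sum_tE|\zeta_t|<\infty$. □

*Theorem 7:* Under (A1), (A2′) and (A3) with $\gamma\tau>1$, algorithm (1) reaches strong consensus.

*Proof:* For each $i$, the $\tilde w_t^i$ are i.i.d. with zero mean. Since $\psi(u)\le|u|^\tau$,
$$\sum_tE\psi(a_t\tilde w_t^i)\le E|\tilde w_0^i|^\tau\sum_ta_t^\tau<\infty.$$
Apply Lemma 6 and Theorem 4(i). □

This completes the proof of both main theorems of [10]. The rest of the paper is not needed for them.

*Remark:* The same proof with $\psi(u)\le u^2$ gives strong consensus under (A1), (A2) and (3). □

The next result determines what happens without the condition $\gamma\tau>1$. Its sufficiency part uses the classical Marcinkiewicz–Zygmund computation for weighted i.i.d. series (see [5]).

*Theorem 8:* Under (A1), (A2′) and (A3), strong consensus holds if and only if
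$$E|\tilde w_0|^{1/\gamma}<\infty. \tag{6}$$
In particular, it holds whenever $\gamma\tau\ge1$. If (6) fails, then a.s. $x_t$ has no limit in $\mathbb R^n$.

*Proof:* If $\gamma=1$, then (6) holds and Theorem 7 applies. So let $\gamma<1$.

Suppose (6) holds. Since $\psi(u)$ increases with $|u|$, for every real $w$ we have
$$\sum_{t\ge T_0}\psi(a_tw)\le\int_0^\infty\psi(\beta|w|s^{-\gamma})\,ds=(\beta|w|)^{1/\gamma}\Big(\frac1{1-\gamma}+\frac1{2\gamma-1}\Big).$$
Put $w=\tilde w_0^i$ and take expectations. As the $\tilde w_t^i$ are identically distributed, $\sum_{t\ge T_0}E\psi(a_t\tilde w_t^i)<\infty$. Lemma 6 and Theorem 4(i) give strong consensus.

Suppose (6) fails. Then
$$\sum_{t\ge1}P\{|\tilde w_t|>t^\gamma\}=\sum_{t\ge1}P\{|\tilde w_0|^{1/\gamma}>t\}=\infty.$$
The events on the left are independent. By the second Borel–Cantelli lemma and (A3), a.s. $a_t|\tilde w_t|>\alpha$ infinitely often. But on any path where $x_t$ converges,
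$$a_t\tilde w_t=x_{t+1}-x_t-a_tBx_t\to0.$$
Such paths therefore have probability zero. □

## V. AN EXAMPLE

Take two agents with $b_{12}=b_{21}=1$, $x_0=0$ and $a_t=(t+1)^{-2/3}$. Let all noises be independent and symmetric, with $P\{|w_t^{ik}|>s\}=s^{-3/2}$ for $s\ge1$. Then (A1), (A2′) and (A3) hold with $\tau=5/4$ and $\gamma=2/3$. However, $E|\tilde w_0|^{3/2}=\infty$, so by Theorem 8 the states a.s. fail to converge. Thus Theorem 14 of [10] has to be read with a condition such as the one in its Theorem 13, and (6) is the exact condition.

## VI. CONCLUSIONS

On a fixed strongly connected digraph with vanishing, nonsummable step sizes, convergence of the weighted noise series implies consensus. This holds pathwise, and in mean square for square integrable data. Both convergence theorems of [10] follow from this fact, which in turn follows from the two inequalities of Lemma 3. The constant $c$ is exponentially small in $n$, so the argument is not suited to sharp rates. Step 2 of Theorem 4 uses that $B$ is fixed, and we make no claim about switching graphs.
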